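\documentclass[number,preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\begin{frontmatter}
\title{Exact detection boundaries for the two-sample test of sparse stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to test whether two networks on $n$ nodes, with $K$ common but unknown communities, have the same edge probabilities. We first give tests whose level is guaranteed for every $n$, with no condition on sparsity or community recovery. We then find the smallest detectable difference, including its constant. Let the edge probabilities be at most $\rho$, and put $v=\rho(1-\rho)$. For the largest entry-wise difference the boundary is $\{8v\log(n/m)/m\}^{1/2}$, where $m$ is the smallest community size and $\log n\ll m\ll n$. For the sum of squared differences it is $vK^2a$, where $a-\log(1+a)=2n\log K/K^2$ and $K\to\infty$ may be nearly linear in $n$. Both formulas hold whenever the boundary is of smaller order than the largest possible difference.
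\end{abstract}
\end{frontmatter}

\section{Introduction}

Relational data in biology, neuroscience and the social sciences are commonly recorded as networks, and their nodes often fall into groups that behave alike. The stochastic block model (SBM) \cite{HLL} is the standard description of such groups. See \cite{Abbe} for a survey of methods that recover them.

When two networks are observed on the same nodes, one wants to know whether the same mechanism produced them. Tang et al.\ \cite{Tang} compared spectral embeddings. Ghoshdastidar et al.\ \cite{GGCL} showed that, with one network per sample and edge probabilities at most $\rho$, the minimax separation in operator norm has order $\sqrt{n\rho}$. They also showed that no nontrivial Frobenius separation can be tested without structural assumptions. Jin et al.\ \cite{JKLM} attained the optimal order with a cycle statistic in mixed-membership models with a fixed number of communities. Chatterjee et al.\ \cite{CSDB} and Dan \cite{Dan} found the order of the number of replicated networks needed in entry-wise norms. Changes of membership are treated in \cite{Gangrade,BAC}, and unaligned networks in \cite{NPA}.

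For a growing number of communities, Fu et al.\ \cite{Fu} used a maximum entry-wise deviation. Wu and Hu \cite{WH} added a resampling step to handle sparse networks, and stated a Gumbel null limit and a power guarantee. Their paper is our starting point. We remove its assumptions from the control of the level, and we replace its sufficient condition for power by matching upper and lower bounds. We do this both in the maximum norm used there and in the Frobenius norm. To our knowledge, neither exact constant was known, nor was the order of the Frobenius separation for growing $K$.

Several ingredients are borrowed. Conditioning on discordant pairs is McNemar's idea \cite{McN}, and Auerbach \cite{Auer} used the same symmetry for networks. The maximum-norm result adapts the scan and the truncated second moment of Arias-Castro and Verzelen \cite{ACV}, with expected degrees matched as in \cite{JKTZ}. Second moments over pairs of partitions were used for planted partition models in \cite{BMNN,BMVVX}, and expansions over subgraphs in \cite{HS}.

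Section \ref{sec2} formulates the problem. Section \ref{sec3} presents the statistics, their null behaviour and their power. Section \ref{sec4} concludes, and the proofs follow as supplementary materials.

\section{Two-sample test problem on sparse networks}\label{sec2}

We observe adjacency matrices $A_1,A_2$ with independent entries $A_{\ell,e}\sim\mathrm{Bernoulli}(P_{\ell,e})$, where $e=\{i,j\}$ runs over pairs of distinct nodes. In the SBM, $P_{\ell,ij}=B_{\ell,g_ig_j}$ for symmetric matrices $B_1,B_2$ and an unknown $g\in\{1,\dots,K\}^n$. The hypotheses are
\[
H_0:B_1=B_2\qquad\text{versus}\qquad H_1:B_1\ne B_2 .
\]
A membership vector divides the pairs into $J=K(K+1)/2$ \emph{blocks}. We write $\langle A,A'\rangle=\sum_{i<j}A_{ij}A'_{ij}$, $\|A\|_2^2=\langle A,A\rangle$ and $\|B\|_\infty=\max_{k,l}|B_{kl}|$.

The theorems of \cite{WH} assume that $n\min_{k,l}B_{\ell,kl}\to\infty$, that $B_\ell$ has distinct rows, that communities have at least $c_1n/K$ nodes, and that $K=o\{(n/\log n)^c\}$ with $c<1/2$. Power is asserted when
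\begin{equation}\label{old}
\|B_1-B_2\|_\infty=\Omega\big(\sqrt{\log(MK)/n}\big),
\end{equation}
where $M$ is the number of resamples. If the edge probabilities are $o(n^{-1/2})$, no alternative satisfies (\ref{old}). We work under the following conditions.

\begin{assumption}\label{as1}
$K\ge2$, and each community has at least $m\ge2$ nodes, where $Km\le n$.
\end{assumption}
\begin{assumption}\label{as2}
The entries of $B_1$ and $B_2$ lie in $[0,\rho]$, where $0<\rho\le1/2$. We put $v=\rho(1-\rho)$.
\end{assumption}

Let $\Theta$ be the set of $(g,B_1,B_2)$ satisfying both, where $K,m,\rho$ may depend on $n$. The risk of a test is its largest Type I error over $\Theta$ plus its largest Type II error over the alternatives in $\Theta$. We denote the smallest risk of any test by $R_\infty(\delta)$ for the alternative $\|B_1-B_2\|_\infty\ge\delta$, and by $R_2(r)$ for the alternative $\|P_1-P_2\|_2\ge r$.

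\section{Scanning method}\label{sec3}

Put $D=A_1-A_2$. For a set $b$ of pairs let $S_b=\sum_{e\in b}D_e$ and $V_b=\sum_{e\in b}|D_e|$. Let $\hat g$ be any membership vector computed from $A_1+A_2$. With $0/0=0$, define
\[
\hat L^2=\max_{b\text{ block of }\hat g}S_b^2/V_b,\qquad \hat T=\hat L^2-2\log J+\log\log J .
\]
The second statistic needs no labels and no tuning. Let $\mathcal B_s^1$ consist of the sets of all pairs inside a group of $s$ nodes. Let $\mathcal B_s^2$ consist of the sets of all pairs between two disjoint such groups. Define
\[
T_\infty=\log\sum_{2\le s\le n/2}\ \sum_{j=1}^2\frac1{2s^2|\mathcal B_s^j|}\sum_{b\in\mathcal B_s^j}\frac12\int_{-1}^1\prod_{e\in b}(1+yD_e)\,dy .
\]

\begin{theorem}\label{th1}
Let $P_1=P_2$ be an arbitrary matrix of probabilities.

(a) For all $n$ and $t>0$, $\PP(T_\infty\ge t)\le\ee^{-t}$ and $\PP(\hat L^2\ge t)\le2J\ee^{-t/2}$.

(b) If $K\to\infty$ and $\min_bV_b/\log^3K\to\infty$ in probability, where $b$ runs over the blocks of $\hat g$, then
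\[
\PP(\hat T\le t)\to\exp\{-\pi^{-1/2}\ee^{-t/2}\}.
\]
\end{theorem}

Thus rejecting when $T_\infty\ge\log(1/\alpha)$ always has level $\alpha$. The limit in (b) is the one in \cite{WH}, but $\hat g$ need not be accurate, and the condition involves only observed counts. For a fixed partition with classes of size at least $m$, it holds under Assumption \ref{as2} once $m^2\min B_{1,kl}\gg\log^3K$. This allows vanishing degrees and $K\gg\sqrt n$.

We turn to power. For $0<\delta\le\rho$ let
\[
w=2v-(1-2\rho)\delta,\quad y=\frac\delta w,\quad
I(\delta)=\frac w2\{(1+y)\log(1+y)+(1-y)\log(1-y)\}.
\]
Then $y\le1$ and $I(\delta)\ge\delta^2/(2w)\ge\delta^2/(4v)$.

\begin{theorem}\label{th2}
Let Assumptions \ref{as1} and \ref{as2} hold, and fix $\eps\in(0,1)$.

(a) If $m\to\infty$ and $mI(\delta)\ge2(1+\eps)\log(\ee n/m)$, then $T_\infty\to\infty$ in probability, uniformly over $\|B_1-B_2\|_\infty\ge\delta$. Hence $R_\infty(\delta)\to0$.

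(b) If $\log n\ll m\ll n$ and $mI(\delta)\le2(1-\eps)\log(n/m)$, then $R_\infty(\delta)\to1$.

(c) If $\hat g$ gives the true partition with probability tending to one and $\|B_1-B_2\|_\infty\gg\sqrt{\rho\log K}/m$, then $\hat T/\log K\to\infty$ in probability.
\end{theorem}

Parts (a) and (b) locate the boundary at every density $\rho$. When $m\rho\gg\log(n/m)$, it is
\[
\delta\sim\sqrt{8v\log(n/m)/m}.
\]
For $m\asymp n$, part (a) improves (\ref{old}) to order $\sqrt{\rho/n}$, and it applies to bounded expected degrees. For dense networks with $K$ a power of $n$, part (b) shows that (\ref{old}) cannot suffice without a further condition, such as recovery of the labels. When $\hat g$ recovers them and $m\asymp n/K$, part (c) improves (\ref{old}) by a factor of order at least $\sqrt{n/\rho}/K$.

A difference may also be spread thinly over many blocks. For this case we add one condition.

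\begin{assumption}\label{as3}
$K\to\infty$, $n/K$ grows faster than every fixed power of $\log n$, and $m=\lceil c_1n/K\rceil$ for a constant $c_1\in(0,1)$.
\end{assumption}

Let $\kappa(a)=\{a-\log(1+a)\}/2$. Define positive numbers $a_n,r_n,\lambda_n$ by
\[
K^2\kappa(a_n)=n\log K,\qquad r_n^2=vK^2a_n,\qquad\lambda_n=a_n/(1+a_n).
\]
For a block of $N$ pairs containing $X$ edges, put
\[
\phi_N(X)=\frac{X(X-1)-(X-\tau_N)_+^2}{N-1},\qquad\tau_N=N\rho+(N\rho/\lambda_n)^{3/4}.
\]
With the maximum taken over all $g$ satisfying Assumption \ref{as1}, let
\[
T_2=\max_g\sum_{\ell=1}^2\ \sum_{b\text{ block of }g}\phi_{|b|}\Big(\sum_{e\in b}A_{\ell,e}\Big)-2\langle A_1,A_2\rangle .
\]
The squared norms of $P_1$ and $P_2$ are thus estimated block by block. Their inner product is estimated pair by pair, so that it adds no noise to the search over $g$.

\begin{theorem}\label{th3}
Let Assumptions \ref{as1}--\ref{as3} hold, and fix $\eps\in(0,1)$.

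(a) Suppose that $r_n=o(n\rho)$. Then $T_2\le\{1+o_P(1)\}r_n^2$ uniformly over all $P_1=P_2$ with entries at most $\rho$. Moreover, $T_2\ge\{1-o_P(1)\}\|P_1-P_2\|_2^2$ uniformly over the members of $\Theta$ with $\|P_1-P_2\|_2\ge r_n$. Rejecting when $T_2>(1+\eps)r_n^2$ therefore gives $R_2\{(1+\eps)r_n\}\to0$.

(b) If $0<r\le(1-\eps)r_n$ and $r=o(n\rho)$, then $R_2(r)\to1$.
\end{theorem}

The largest possible separation has order $n\rho$. By (b), the condition $r_n=o(n\rho)$ is necessary for detecting any separation of smaller order. The boundary changes form at $K^2\asymp n\log K$:
\[
r_n^2\sim\begin{cases}2v\,n\log K,&K^2\ll n\log K,\\[2pt] 2v\,K\sqrt{n\log K},&K^2\gg n\log K.\end{cases}
\]
For comparison, the operator-norm guarantee of \cite{GGCL} covers squared separations of order $\rho nK$. Estimating both matrices at the optimal rate \cite{GLZ,KTV} covers those of order $\rho(K^2+n\log K)$. Our boundary is always of smaller order than the former. In the second regime it is also of smaller order than the latter, so testing is then strictly easier than estimation.

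\section{Conclusion}\label{sec4}

We have given tests that are valid at every sparsity, and have determined the detection boundary of the two-sample problem in two norms. The results are theoretical, and we report no experiments. The statistic $\hat T$ is cheap once $\hat g$ is available, but direct evaluation of $T_\infty$ and $T_2$ takes exponential time, and $T_2$ requires $K$, $m$ and $\rho$. We have not determined what polynomial-time tests can achieve, nor the exact constants for a fixed number of communities of size proportional to $n$.

\appendix
\section*{Supplementary materials}

Throughout, $C$ and $c$ are positive constants, $G$ is standard normal, and asymptotic inequalities are meant for large $n$.

\section{Proof of Theorem \ref{th1}}

Condition on $A_1+A_2$. This fixes $\hat g$ and all $|D_e|$, and the nonzero $D_e$ are independent uniform signs. Each product in $T_\infty$ has mean one, so $\E\ee^{T_\infty}\le1$. Markov's and Hoeffding's inequalities give (a).

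The $S_b$ are conditionally independent. Let $u^2=t+2\log J-\log\log J$. Since $u=o(V_b^{1/6})$, Cram\'er's moderate deviation theorem shows that the conditional probability of $S_b^2>u^2V_b$ is asymptotic to $\PP(|G|>u)\sim\ee^{-t/2}/(J\sqrt\pi)$, uniformly in $b$. Multiplying over blocks and using bounded convergence gives (b). \qed

\section{Proof of Theorem \ref{th2}}

\emph{Part (a).} By symmetry, assume that some block has probabilities $p$ and $q\le p-\delta$ in $A_1$ and $A_2$. It contains some $b\in\mathcal B_m^j$, where $|b|\ge j\binom m2$ and $|\mathcal B_m^j|\le(\ee n/m)^{jm}$. If $k$ of the $V_b$ signs are positive, then for every $y\in[-1,1]$,
\[
\frac12\int_{-1}^1\prod_{e\in b}(1+tD_e)\,dt=\frac{2^{V_b}}{(V_b+1)\binom{V_b}k}\ge\frac{\prod_{e\in b}(1+yD_e)}{V_b+1}.
\]
Take $y=\delta/w$. Then
\[
T_\infty\ge\sum_{e\in b}\log(1+yD_e)-jm\log(\ee n/m)-\log(4m^4).
\]
The sum is stochastically decreasing in $q$, so let $q=p-\delta$. Then $\PP(D_e=\pm1)=(w'\pm\delta)/2$, where $w'=p+q-2pq\le w$. For $y<1$ each summand has mean
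\[
\frac{w'}2\log(1-y^2)+\frac\delta2\log\frac{1+y}{1-y}\ge I(\delta).
\]
For $y=1$ we have $q=0$, and the mean is $I(\delta)$. Since $u\log^2u\le(u-1)^2$, the second moment is at most $wy^2\le2I(\delta)$. By Chebyshev's inequality the sum is at least $\{1-o_P(1)\}|b|I(\delta)$, which proves (a).

\emph{Part (c).} Let $b$ be a true block with the largest difference $\delta'$, and let $N=|b|\ge m^2/4$. Then $|S_b|=N\delta'+O_P(\sqrt{N\rho})$ and $V_b=O_P(N\rho)$, while $N\delta'^2/\rho\gg\log K$. This proves (c).

Both lower bounds use a standard truncation argument.

\begin{lemma}\label{le1}
Let $\PP_0$ be a null distribution. Let $\omega$ be a random parameter that lies in the alternative with probability tending to one, $\omega'$ an independent copy, and $L_\omega=d\PP_\omega/d\PP_0$. Suppose that a set $\mathcal R$ and events $\Omega_\omega$ satisfy $\E[\ind_{\mathcal R}\PP_\omega(\Omega_\omega)]\to1$. Suppose also that $\mathcal R\times\mathcal R=\mathcal C\cup\mathcal G$, with
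\[
\E[\ind_{\mathcal C}\E_0(L_\omega L_{\omega'}\ind_{\Omega_\omega})]\to0,\qquad
\E[\ind_{\mathcal G}\E_0(L_\omega L_{\omega'})]\le1+o(1).
\]
Then the minimax risk tends to one.
\end{lemma}
\begin{proof}
Under $\PP_0$, the variable $\E_\omega[\ind_{\mathcal R}L_\omega\ind_{\Omega_\omega}]$ has mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to one in $L^1$. The full mixture $\E_\omega L_\omega$ dominates it and has mean one. Hence the total variation distance between the mixture and $\PP_0$ tends to zero. \qed
\end{proof}

We always let $\PP_0$ give every edge of both networks the same probability $p_0$. A \emph{coordinate} is a pair of nodes together with one of the two networks, and in the lower bounds $e$ runs over coordinates. Put $Z_e=(A_e-p_0)/\sqrt{p_0(1-p_0)}$. If $\PP_\omega$ has edge probabilities $p_0+\sqrt{p_0(1-p_0)}\,\theta_e$, then
\begin{equation}\label{second}
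L_\omega=\prod_e(1+\theta_eZ_e),\qquad\E_0L_\omega L_{\omega'}=\prod_e(1+\theta_e\theta_e')\le\exp\Big(\sum_e\theta_e\theta'_e\Big).
\end{equation}
For a set $U$ of nodes, $L_\omega^U$ denotes the product over the coordinates inside $U$.

\emph{Part (b).} Put $\zeta=\log(n/m)$, $p_0=\rho-\delta/2$, $x=\delta^2/\{4p_0(1-p_0)\}$ and $I=I(\delta)$. Since $w=2p_0(1-p_0)+\delta^2/2\le4p_0(1-p_0)$, we have $x\le2I\le4\zeta/m\to0$.

Let $\omega$ be a uniform set of $m$ nodes. Put $u_i=1$ on $\omega$ and $u_i=-m/(n-m)$ elsewhere. Give the two networks the probabilities $p_0\pm\delta u_iu_j/2$. Splitting the complement of $\omega$ into $K-1$ communities shows that this is an admissible alternative. With $j=|\omega\cap\omega'|$ and $\mu=m^2/n$, we have $u^\top u'=(1-m/n)^{-2}(j-\mu)$. Let $\mathcal R$ contain every $\omega$, let $\mathcal G=\{j<m/64\}$, and let $\mathcal C$ be its complement.

By (\ref{second}), $\E_0L_\omega L_{\omega'}\le\exp\{x(u^\top u')^2\}\le\ee^Y$, where $Y=8\zeta(j-\mu)^2/m$. We have $\E Y\le8\zeta m/n\to0$. Bennett's inequality, which holds for hypergeometric variables by \cite[Theorem 4]{H63}, gives for $0\le t\le m/64$
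\[
\PP(|j-\mu|\ge t)\le2\exp\{-\tfrac t2\log(1+t/\mu)\}\le2\exp(-16\zeta t^2/m).
\]
The last step uses concavity of the logarithm. Thus $\PP(Y\ind_{\mathcal G}\ge t)\le2\ee^{-2t}$, and $\E[\ind_{\mathcal G}\ee^Y]\le1+o(1)$ by uniform integrability.

For a pair inside $\omega$, the likelihood ratio is $\Lambda=(1+\sqrt xZ_1)(1-\sqrt xZ_2)\le4$. Given the sum of the two edge indicators, the conditional Kullback--Leibler divergence has mean $I$. The sum itself has likelihood ratio $1-xZ_1Z_2$, hence divergence at most $x^2$. Also $\E_0\Lambda\log^2\Lambda\le\E_0(\Lambda-1)^2\le3x$. Therefore, for $0<s\le1$,
\[
\log\E_0\Lambda^{1+s}\le s\{1+Cs+o(1)\}I .
\]
Let $\Omega_\omega$ be the event that $L_\omega^U\le\exp\{(1-\eps/2)|U|\zeta\}$ for all $U\subset\omega$ with $|U|\ge m/64$. Note that $\binom{|U|}2I\le(1-\eps)|U|\zeta$. Markov's inequality with a small fixed $s$ gives $\PP_\omega(\Omega_\omega^c)\le2^m\ee^{-cm\zeta}\to0$.

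On $\mathcal C$, apply this restriction with $U=\omega\cap\omega'$. The remaining coordinates contribute at most $\exp[x\{(u^\top u')^2-j^2\}]=\ee^{o(m\zeta)}$. An overlap of size $j$ has probability at most $2^m\ee^{-j\zeta}$. The contribution of $\mathcal C$ is thus at most $\sum_{j\ge m/64}2^m\ee^{-\eps j\zeta/2+o(m\zeta)}\to0$, and Lemma \ref{le1} applies. \qed

\section{Proof of Theorem \ref{th3}(a)}

Let $\psi(\lambda)=-\{\lambda+\log(1-\lambda)\}/2$. The next lemma bounds one block by a centred $\chi_1^2$ variable, even if the block is inhomogeneous or usually empty.

\begin{lemma}\label{le2}
Let $N\to\infty$, $\nu=N\rho$ and $0<\lambda\le\bar\lambda$, with $\bar\lambda<1$ fixed. Suppose that $\nu/\lambda\to\infty$ and $0\le\tau_N-\nu=o(\nu/\lambda)$. Let $X$ be a sum of $N$ independent variables $A_e\sim\mathrm{Bernoulli}(p_e)$ with $p_e\le\rho$, and put $Y=\phi_N(X)-2\sum p_eA_e+\sum p_e^2$. Then, uniformly in $(p_e)$,
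\[
\log\E\exp\{\lambda Y/(2v)\}\le\{1+o(1)\}\psi(\lambda).
\]
\end{lemma}
\begin{proof}
Write $\tau=\tau_N$ and $\sigma^2=\lambda/\{v(N-1)\}\asymp\lambda/\nu\to0$. Let $\bar p$ be the average of the $p_e$. Put $\bar v=\bar p(1-\bar p)$, $k_e=p_e-\bar p$ and $S=X-N\bar p$. Direct expansion gives $\lambda Y/(2v)=Q+\lambda M$, where
\begin{gather*}
Q=Q_0-\tfrac12\sigma^2(X-\tau)_+^2,\qquad Q_0=\tfrac12\sigma^2\{S^2-(1-2\bar p)S-N\bar v\},\\
M=-v^{-1}\textstyle\sum k_e(A_e-p_e)-(2v)^{-1}\sum k_e^2 .
\end{gather*}
Let $f_e(t)=\log\E\ee^{t(A_e-p_e)}$. The tilted mean $\mu=p_e+f_e'$ satisfies $\mu'=f_e''=\mu(1-\mu)$, which is at most $v$ as long as $\mu\le\rho$. Also $|f_e'''|\le f_e''$. Hence
\begin{equation}\label{tilt}
f_e''(t)\le v\ee^{u}\quad\text{whenever }u\ge0\text{ and }t\le(\rho-p_e)/v+u .
\end{equation}
In particular $\E\ee^M\le1$. By passing to subsequences, it suffices to treat two cases.

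\emph{Case $\lambda\to0$.} H\"older's inequality gives $\E\ee^{Q+\lambda M}\le(\E\ee^y)^{1-\lambda}$, where $y=Q/(1-\lambda)$. Among sums of $N$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function \cite[Theorem 3]{H56}. As $Q$ is convex in $X$, we may take all $p_e=\bar p$. Then $Q_0=\sigma^2\sum_{e<f}(A_e-\bar p)(A_f-\bar p)$ has mean zero and variance at most $\{1+o(1)\}\lambda^2/2$. With $y_0=Q_0/(1-\lambda)\ge y$ and any fixed $\eta>0$,
\[
\ee^y\le1+y_0+\tfrac12\ee^\eta y_0^2+\eta^{-3}y_+^3\ee^y .
\]
Since $\psi(\lambda)\sim\lambda^2/4$, it remains to show that $\E y_+^3\ee^y=o(\lambda^2)$. We have $\sigma^2(\tau+1)\to0$ and
\[
Q\le\sigma^2\min\{(\tau+1)|S|,\ S^2+1,\ X(X-1)+\nu^2\}.
\]
If $\nu\le1$, the bound $\PP(X=j)\le\nu^j/j!$ gives $\E y_+^3\ee^y=O(\sigma^6\nu^2)=o(\lambda^2)$. If $\nu>1$, then $y\le o(1)\{1+\min(S^2/\nu,|S|)\}$. Bernstein's inequality gives $\E\ee^{2y}=O(1)$ and $\E y_+^6=O(\lambda^6)$, so $\E y_+^3\ee^y=O(\lambda^3)$.

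\emph{Case $\lambda\to\lambda_0>0$.} We may assume that $\sigma^2N\bar v\to\lambda_1\le\lambda_0$. Put $S'=S-1/2+\bar p$, $s_0=\tau-N\bar p-1/2+\bar p$ and $t_*=\sigma^2\min(S',s_0)$. Then
\[
Q+\sigma^2N\bar v/2\le t_*S'-t_*^2/(2\sigma^2).
\]
Integrate $\ee^{tS'}$ against the $N(0,\sigma^2)$ density over $|t-t_*|\le\sqrt\sigma$. By symmetry about $t_*$, the result is at least $1-o(1)$ times the exponential of the right side. Consequently
\begin{equation}\label{HSb}
\E\ee^{Q+\lambda M}\le\{1+o(1)\}\ee^{-\lambda_1/2}\,\E\big[\ee^{\sigma|G|+\Psi(\sigma G)}\ind\{\sigma G\le t_0\}\big],
\end{equation}
where $0<t_0=\sigma^2s_0+\sqrt\sigma\le\lambda(\rho-\bar p)/v+o(1)$ and
\[
\Psi(t)=\sum_ef_e(t-\lambda k_e/v)-H/2,\qquad H=\lambda v^{-1}\sum_ek_e^2 .
\]
By (\ref{tilt}) and $\sum k_e=0$, we have $\Psi(t)\le\{1+o(1)\}Nvt^2/2-cH$ for $t\le t_0$. As $Nv\sigma^2\to\lambda_0<1$, the integrand in (\ref{HSb}) has an integrable majorant.

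Along the tilt from $0$ to $-\lambda k_e/v$, the mean of $A_e$ stays between $p_e$ and $\bar p$, so $|f_e''-\bar v|\le|k_e|$ there. This gives $|\Psi'(0)|\le H$. Concavity of $\mu(1-\mu)$ then gives $\Psi''(0)\le N\bar v+H$. For each fixed $z$,
\[
\Psi(\sigma z)\le-cH+\sigma|z|H+\tfrac12\sigma^2z^2\ee^{\sigma|z|}(N\bar v+H)\le\lambda_1z^2/2+o(1).
\]
By the reverse Fatou lemma, the upper limit of (\ref{HSb}) is at most $\ee^{\psi(\lambda_1)}\le\ee^{\psi(\lambda_0)}$. \qed
\end{proof}

Put $E_\ell=A_\ell-P_\ell$ and $\Delta=P_1-P_2$. Let $Y_{\ell b}$ be the variable of Lemma \ref{le2} for block $b$ of network $\ell$. The expression maximized in $T_2$, including its last term, equals
\begin{equation}\label{decomp}
\sum_{\ell,b}Y_{\ell b}+\|\Delta\|_2^2+2\langle E_1-E_2,\Delta\rangle-2\langle E_1,E_2\rangle .
\end{equation}
The last two terms are $O_P(\sqrt v\|\Delta\|_2)$ and $O_P(nv)$, whereas $r_n^2\ge2vn\log K$. Every admissible block has $N\ge c(n/K)^2$, so $r_n=o(n\rho)$ implies $N\rho/\lambda_n\to\infty$ uniformly.

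Suppose that $\Delta=0$. Fix $\bar\lambda<1$ and take $\lambda=\min(\lambda_n,\bar\lambda)$. Apply Lemma \ref{le2} and a union bound over at most $K^n$ vectors $g$. With probability at least $1-\ee^{-n}$,
\[
\max_g\sum_{\ell,b}Y_{\ell b}\le\{1+o(1)\}\frac{2vK^2}\lambda\{\kappa(a_n)+\psi(\lambda_n)\}\le\{1+o(1)\}\frac{r_n^2}{\bar\lambda},
\]
because $\kappa(a_n)+\psi(\lambda_n)=\lambda_na_n/2$. Letting $\bar\lambda\uparrow1$ proves the first claim.

Under the alternative, evaluate (\ref{decomp}) at the true $g$. Then
\[
Y_{\ell b}=\frac2{N-1}\sum_{e<f\text{ in }b}E_{\ell,e}E_{\ell,f}-\frac{(X-\tau_N)_+^2}{N-1}.
\]
The first terms are independent and centred, with variances at most $4v^2$, so their sum is $O_P(Kv)$. Put $u=N\rho/\lambda_n$. Since $(X-\tau_N)_+^2\le X(X-1)\ind\{X>\tau_N\}$, Bernstein's inequality bounds the mean of the subtracted term by
\[
N\rho^2\,\PP\{\mathrm{Bin}(N-2,\rho)>\tau_N-2\}\le\rho\lambda_nu\,\ee^{-c\sqrt u}=o(va_n).
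\]
Thus $\sum Y_{\ell b}=o_P(r_n^2)$, which proves the second claim. \qed

\section{Proof of Theorem \ref{th3}(b)}

We apply Lemma \ref{le1} to a random partition and random block matrices. Truncation handles pairs of partitions with a large overlap. For the remaining pairs we regard the second moment as a polynomial in the signal strength, and show that only its constant term matters.

\subsection*{Step 1. The prior}

Put $h=n/K$, $\mathcal E=n\log K$, $a=(1+\eps)r^2/(vK^2)$ and $x=a/h^2$. Then $x/\rho\to0$ and $a\le(1-\eps)a_n$. Convexity gives $K^2\kappa(a)\le(1-\eps)\mathcal E$. Note that $\kappa(a)\asymp\min(a,a^2)$. Passing to a subsequence, we assume that $a\to a_0\in[0,\infty]$ and that one of the following holds.
\begin{itemize}
\item \emph{Regime I:} $\inf_n a_n>0$. Then $aK^2\le C\mathcal E$ and $nx\le C\log K$.
\item \emph{Regime II:} $a_n\to0$. Then $a^2K^2\le C\mathcal E$, $h^2\le n$ and $nx\le C\sqrt{K\log K/h}$.
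\end{itemize}

Let $\xi$ be a sum of $d$ independent uniform signs, divided by $\sqrt d$. If $a_0=0$, take $d=1$ and $\bar\kappa=a^2/4$. If $a_0=\infty$, take $d=1$ and $\bar\kappa=a/2$.

Otherwise, let $\kappa_\xi(b)$ be the Kullback--Leibler divergence of the law of $\sqrt b\,\xi+G$ from that of $G$, and put $\bar\kappa=\kappa_\xi(a_0)>0$. The difference $b/2-\kappa_\xi(b)$ is the mutual information between $\xi$ and $\sqrt b\,\xi+G$, which is concave in $b$ \cite{GSV}. So $\kappa_\xi$ is convex. The central limit theorem and lower semicontinuity of mutual information give $\limsup_{d\to\infty}\kappa_\xi(a_0)\le\kappa(a_0)$. In all three cases we can therefore fix $d$ so that
\begin{equation}\label{budget}
K^2\bar\kappa\le(1-4\eps_0)\mathcal E,\qquad\eps_0=\eps/8 .
\end{equation}

Let $\Xi_1,\Xi_2$ be independent symmetric $K\times K$ matrices with zero diagonal and independent copies of $\xi$ above it. Put $\Pi=I_K-\ind\ind^\top/K$ and $W_\ell=\Pi\Xi_\ell\Pi$. The rows of $W_\ell$ sum to zero, and its entries are at most $4\sqrt d$ in absolute value. Moreover $\|W_\ell-\Xi_\ell\|_F\le2\|\Xi_\ell\|_\op$, because $I_K-\Pi$ has rank one. Let the $g_i$ be independent and uniform, write $\Xi=(\Xi_1,\Xi_2)$ and $\omega=(g,\Xi)$, and set
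\[
p_0=\rho-4\sqrt{d\rho x},\qquad\theta_{\ell,ij}=\sqrt x\,W_\ell(g_i,g_j).
\]
All edge probabilities lie in $[0,\rho]$ and are asymptotic to $\rho$.

Call $g$ \emph{regular} if all community sizes lie within $(1\pm h^{-1/4})h$. This fails with probability at most $2K\ee^{-\sqrt h/3}$. Call $\Xi$ \emph{regular} if $\max_\ell\|\Xi_\ell\|_\op\le C_0\sqrt K$. For a suitable $C_0$ this fails with probability at most $C\ee^{-K}$ \cite[Corollary 4.4.8]{Ver}. By the law of large numbers, $\|W_1-W_2\|_F^2=\{2+o_P(1)\}K^2$. Hence $\|P_1-P_2\|_2^2=\{1+o_P(1)\}vaK^2$, and $\omega$ lies in the alternative with probability tending to one.

The set $\mathcal R$ requires $g$ to be regular and, in Regime I only, $\Xi$ to be regular.

\subsection*{Step 2. A single block}

\begin{lemma}\label{le3}
Let $L_N=\E_\xi\prod_{e=1}^N(1+\sqrt x\,\xi Z_e)$. For every $\delta>0$ there is $s\in(0,1)$ such that, for large $n$ and all $N\le(1+h^{-1/4})^2h^2$,
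\[
s^{-1}\log\E_0L_N^{1+s}\le(N/h^2+\delta)\bar\kappa .
\]
\end{lemma}
\begin{proof}
Note that $\sqrt x|Z_e|\le\sqrt{x/p_0}\to0$. If $a_0=\infty$, Jensen's inequality and a Taylor expansion bound the left side by $\{1+s+o(1)\}Nx/2$. This suffices for small $s$.

Let $a_0=0$. For $k\le4$ and independent copies $\xi_1,\dots,\xi_k$, we have $\E_0L_N^k=\E(1+u)^N$, where
\[
u=\E_0\prod_{i\le k}(1+\sqrt x\xi_iZ_1)-1=x\Big\{\sum_{i<j}\xi_i\xi_j+o(1)\Big\},\qquad\E u=0.
\]
As $Nx\le2a$, it follows that $\E_0L_N^k=1+\binom k2\binom N2x^2+o(a^2)$. Thus $\E_0(L_N-1)^2\le N^2x^2/2+o(a^2)$ and $\E_0(L_N-1)^4=o(a^2)$. By Cauchy--Schwarz, $\E_0|L_N-1|^3=o(a^2)$. Now use
\[
(1+t)^{1+s}\le1+(1+s)t+s(1+s)t^2/2+C|t|^3,\qquad t\ge-1.
\]
The left side of the lemma is at most $\{(1+s)(N/h^2)^2+o(1)\}\bar\kappa$, which suffices.

Let $0<a_0<\infty$, and first suppose that $Nx\to b$. By the central limit theorem, $L_N$ converges in law to $L_*=\E_\xi\exp(\sqrt b\,\xi G-b\xi^2/2)$. As $\E_0L_N^2\le\ee^{dNx}$, the moments of order $1+s$ converge too. Further, $s^{-1}\log\E L_*^{1+s}\to\kappa_\xi(b)$ as $s\downarrow0$, and $\kappa_\xi(b)\le(b/a_0)\bar\kappa$ for $b\le a_0$. Finally, $\E_0L_N^{1+s}$ increases with $N$ because $L_N$ is a martingale. It therefore suffices to apply these facts to a fine finite grid of values of $N/h^2$ that includes the largest admissible $N$. \qed
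\end{proof}

\subsection*{Step 3. The overlap of two partitions}

Put $\gamma=(\log K)^{-10}$, so that $\gamma h\to\infty$. A \emph{cell} is a set $\{i:g_i=k,\ g_i'=l\}$. It is \emph{large} if it has at least $\gamma h$ nodes, and \emph{small} otherwise. Let $U$ be the union of the large cells. For regular $g$ and fixed $\beta\in(0,1)$,
\begin{equation}\label{cells}
\E_{g'}K^{\beta|U|}\le\exp\Big\{K^2\sum_{j\ge\gamma h}(2\ee/\gamma)^jK^{(\beta-1)j}\Big\}\le2 .
\end{equation}
To see this, sum over all families of disjoint candidate large cells. Given $(k,l)$, there are at most $(2\ee h/j)^j$ candidates of size $j$. Each receives the label $l$ with probability $K^{-j}$, independently for disjoint candidates.

Each community of $g$ contains at most $2/\gamma$ large cells. The number of possible values of $(U,g'|_U)$ is therefore at most
\begin{equation}\label{count}
(K+1)^{2K/\gamma}(1+2/\gamma)^n=\ee^{o(\mathcal E)}.
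\end{equation}

Now let $g$ and $g'$ be regular. Put $Y=\sum_e\theta_e\theta_e'$, and let $Y_\out$ be the part of this sum from coordinates not inside $U$. Write the matrix of cell sizes as $\mathsf N=\mathsf N_0+\mathsf N_1$, its small and large parts. These matrices have operator norm at most $2h$. Also $\|\mathsf N\|_F^2\le2hn$ and $\|\mathsf N_0\|_F^2\le\gamma hn$. Up to $O(nx)$, both $Y$ and $Y_\out$ have the form
\begin{equation}\label{bil}
\frac x2\sum_\ell\tr(W_\ell MW_\ell'\tilde M^\top),
\end{equation}
with $(M,\tilde M)=(\mathsf N,\mathsf N)$ and $(\mathsf N_0,\mathsf N+\mathsf N_1)$, respectively.

In Regime I, (\ref{bil}) is at most $CxK\|M\|_F\|\tilde M\|_F$ in absolute value on $\mathcal R\times\mathcal R$. As $xhn=aK$,
\begin{equation}\label{outI}
|Y_\out|\le C\sqrt\gamma\,\mathcal E=Cn/\log^4K .
\end{equation}
In Regime II, (\ref{bil}) is a bilinear form in two independent vectors of uniform signs. Its matrix has operator norm $O(a)=o(1)$ and Frobenius norm at most $Cx\|M\|_F\|\tilde M\|_F$. Such a form with matrix $\mathsf A$, where $\|\mathsf A\|_\op\le1/2$, has exponential moment at most the Gaussian value $\det(I-\mathsf A^\top\mathsf A)^{-1/2}\le\exp\|\mathsf A\|_F^2$. Hence $\E_{\Xi,\Xi'}\ee^{2Y}\le\ee^{C\mathcal E}$, and $\E_{\Xi,\Xi'}\ee^{pY_\out}\le\ee^{o(\mathcal E)}$ for every fixed $p$.

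In both regimes it follows that, for each fixed $\delta>0$,
\begin{equation}\label{out}
\E_{\Xi,\Xi'}\big[\ind_{\mathcal R\times\mathcal R}\,\ee^Y\ind\{Y_\out>\delta\mathcal E\}\big]\le1 .
\end{equation}
In Regime I the event is empty. In Regime II use Cauchy--Schwarz and Markov's inequality with $p$ large.

We split $\mathcal R\times\mathcal R$ into $\mathcal C=\{|U|>\eta n\}$ and $\mathcal G=\{|U|\le\eta n\}$. The small constant $\eta>0$ is chosen in Step 5, and the constants $C$ do not depend on it.

\subsection*{Step 4. Large overlaps}

Fix a regular $g$. For each possible $(U,g'|_U)$ with $|U|>\eta n$, put $\Lambda=\E_{\Xi'}L_{\omega'}^U$, so that $\E_0\Lambda=1$. Let $\Omega_\omega=\Omega_g$ be the event that $\Lambda\le K^{(1-2\eps_0)|U|}$ for all of them.

Let $\PP^\circ_\omega$ be the law obtained by using $\Xi_\ell$ in place of $W_\ell$, and let $\PP_g^\circ=\E_\Xi\PP_\omega^\circ$. Under $\PP_g^\circ$ the blocks are independent. Its likelihood ratio $L^\circ$ on the coordinates inside $U$ is thus a product of at most $K^2$ independent factors $L_N$, whose sizes sum to at most $|U|^2$. Lemma \ref{le3} with $\delta=\eps_0\eta$, together with (\ref{budget}), gives
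\[
s^{-1}\log\E_0(L^\circ)^{1+s}\le(|U|^2/n^2+\eps_0\eta)K^2\bar\kappa\le(1-3\eps_0)|U|\log K .
\]
By H\"older's inequality, and Markov's inequality under $\PP_0$,
\[
\PP_g^\circ\big(\Lambda>K^{(1-2\eps_0)|U|}\big)\le K^{-s\eps_0|U|/(1+s)} .
\]
Hence $\PP_g^\circ(\Omega_g^c)\le\ee^{-c\mathcal E}$ by (\ref{count}). For regular $\Xi$,
\[
\log\{1+\chi^2(\PP_\omega\|\PP_\omega^\circ)\}\le Cxh^2\sum_\ell\|W_\ell-\Xi_\ell\|_F^2\le CaK=o(\mathcal E).
\]
Cauchy--Schwarz now gives $\E_\Xi\PP_\omega(\Omega_g^c)\le\ee^{o(\mathcal E)-c\mathcal E/2}+C\ee^{-K}\to0$.

On $\mathcal C$, independence of the coordinates gives
\[
\E_0(L_\omega L_{\omega'}\ind_{\Omega_g})\le\mathsf w\,\ee^{Y_\out},\qquad
\mathsf w=\E_0\big[L_\omega^UL_{\omega'}^U\ind\{\Lambda\le K^{(1-2\eps_0)|U|}\}\big].
\]
Here $\E_{\Xi'}\mathsf w\le K^{(1-2\eps_0)|U|}$ and $\mathsf w\le\ee^{Y-Y_\out}$. Split according to whether $Y_\out\le\eps_0\eta\mathcal E$, and use (\ref{out}). The average over $\Xi,\Xi'$, restricted to $\mathcal C$, is then at most
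\[
K^{(1-\eps_0)|U|}+1\le2K^{(1-\eps_0/2)|U|}K^{-\eps_0\eta n/2}.
\]
By (\ref{cells}), the contribution of $\mathcal C$ tends to zero.

\subsection*{Step 5. Small overlaps: a bound on a circle}

Define the polynomial
\[
F(z)=\E\Big[\ind_{\mathcal G}\prod_e(1+z\theta_e\theta_e')\Big]=\sum_jF_jz^j,
\]
and put $j_0=\lceil\log^4K\rceil$. It remains to prove $F(1)\le1+o(1)$. In this step we show that
\begin{equation}\label{circle}
|F(z)|\le\ee^{j_0}\quad\text{for all complex }z\text{ with }|z|=2 .
\end{equation}

We first record a moment bound, valid in both regimes. Put $\mathsf R_{ij}=\ind\{g_i=g_j\}+3/K$. For coordinates $e=\{i,j\}$ and $f=\{i',j'\}$ of the same network let
\[
\Sigma_{ef}=x(\mathsf R_{ii'}\mathsf R_{jj'}+\mathsf R_{ij'}\mathsf R_{ji'}),
\]
and let $\Sigma_{ef}=0$ across networks. Replace $\Pi$ by $I_K+\ind\ind^\top/K$, and $\Xi_\ell$ by symmetric Gaussian matrices with variance $1$ off the diagonal and $2$ on it. Then $\theta$ has covariance $\Sigma$. These replacements dominate every coefficient in absolute value, and $0\le\E\xi^k\le\E G^k$ for all $k$. For a set $H$ of coordinates and $\theta_H=\prod_{e\in H}\theta_e$, Wick's formula therefore gives
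\begin{equation}\label{wick}
|\E_\Xi\theta_H|\le\sum_{\text{pairings of }H}\ \prod_{\text{paired }\{e,f\}}\Sigma_{ef}.
\end{equation}

\emph{Regime I.} For real $t$, $|1+zt|\le\exp(t\operatorname{Re}z+2t^2)$. Hence
\[
|F(z)|\le\ee^{C\log^2K}\,\E[\ind_{\mathcal G}\ee^{2|Y|}].
\]
On $\mathcal G\cap\{|Y|>n/\log^3K\}$, (\ref{outI}) gives $|Y|\le2|Y-Y_\out|\le Cx|U|^2\le C\eta|U|\log K$. For small $\eta$, this event contributes at most $2$ to the expectation, by (\ref{cells}).

For smaller $|Y|$ we use \cite[Theorem 3.3]{GLaZ} with decoupling \cite{dlP}, in the following form. Let $X_i$ be i.i.d., and let $f$ be a symmetric kernel with $\E f(\cdot,X_1)=0$, $|f|\le b_0$ and $L^2$ operator norm at most $b_1$. Then
\[
\PP\Big(\Big|\sum_{i<j}f(X_i,X_j)\Big|\ge t\Big)\le C\exp\Big[-c\min\Big\{\frac{t^2}{n^2b_0^2},\frac t{nb_1},\Big(\frac{t^2}{nb_0^2}\Big)^{1/3},\Big(\frac t{b_0}\Big)^{1/2}\Big\}\Big].
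\]
Given regular $\Xi,\Xi'$, the variable $Y$ is such a sum, with $X_i=(g_i,g_i')$, $f=x\sum_\ell W_\ell\otimes W_\ell'$, $b_0=Cx$ and $b_1=Cx/K$. For $\log^3K\le t\le n/\log^3K$, the minimum is at least $ct\log^{1/3}K$, so $\PP(|Y|\ge t)\le\ee^{-3t}$. The event $|Y|\le n/\log^3K$ thus contributes at most $\ee^{2\log^3K}+2$. This proves (\ref{circle}).

\emph{Regime II.} Here $\mathcal G$ depends only on $g,g'$. Fix them in $\mathcal G$, and let $\Phi=\E_{\Xi,\Xi'}\prod_e(1+z\theta_e\theta_e')$. Expand the product and apply (\ref{wick}) to $\theta$ and $\theta'$. Two pairings of one set form disjoint alternating cycles. Dropping the disjointness gives
\[
\log|\Phi|\le4\sum_{e\ne f}\Sigma_{ef}\Sigma_{ef}'+\sum_{j\ge2}4^j\tr\{(\Sigma\Sigma')^j\}.
\]
The matrices $\mathsf R$ and $\Sigma$ are positive semidefinite, with row sums at most $5h$ and $25a$. So the second sum is at most $Ca^2\tr(\Sigma\Sigma')$. The diagonal terms contribute at most $Ca^2x^2n^2\le C\log^2K$ to this bound.

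Let $V$ be the number of ordered pairs of distinct nodes in a common cell. Then $\bar V=\sum_{i\ne j}\mathsf R_{ij}\mathsf R_{ij}'\le V+21h^2$. Separating parallel and crossed matchings of the endpoints gives
\[
\sum_{e\ne f}\Sigma_{ef}\Sigma_{ef}'\le Cx^2\big[n\bar V+\bar V^2+\tr\{(\mathsf R\mathsf R')^2\}\big]\le Cx^2(n+V)(h^2+V).
\]
Here we used $\tr\{(\mathsf R\mathsf R')^2\}\le25h^2\tr(\mathsf R\mathsf R')$ and $h^2\le n$. Since $x^2nh^2\le C\log K$,
\begin{equation}\label{Phi}
\log|\Phi|\le C\log^2K+C(1+V/n)(1+V/h^2)\log K .
\end{equation}
If $V\le16h^2$, this is $O(\log^2K)$. Otherwise let $V_0$ be the part of $V$ from small cells, and put $\beta=\log K/h$. On $\mathcal G$ we have $V\le2h|U|+V_0\le3\eta hn$. For small $\eta$, the last term of (\ref{Phi}) is therefore at most
\[
C\eta\beta V\le\tfrac18\beta(V-8h^2)\le\tfrac14|U|\log K+\tfrac18\beta(V_0-8h^2).
\]
To control $V_0$, fix a regular $g$ and reveal the independent labels $g_i'$ in order. Let $y_i$ count the earlier nodes in the cell of $i$ if there are fewer than $\gamma h$, and let $y_i=0$ otherwise. Then $V_0\le2\sum y_i$. As $2\beta\gamma h\le1$, the conditional mean of $\ee^{2\beta y_i}$ is at most $1+8\beta h/K$. Hence $\E\ee^{\beta(V_0-8h^2)}\le1$. Cauchy--Schwarz, Jensen's inequality and (\ref{cells}) now give $|F(z)|\le\ee^{C\log^2K}$, which proves (\ref{circle}).

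\subsection*{Step 6. Small overlaps: the first coefficients}

By (\ref{circle}) and Cauchy's estimate, $\sum_{j>2j_0}|F_j|\le(\ee/4)^{j_0}\to0$. Also $F_0\le1$. For $1\le j\le2j_0$, write $F_j=\E[\ind_{\mathcal G}Q_j]$ with $Q_j=\sum_{|H|=j}\theta_H\theta_H'$. We first bound $\E Q_j=\sum_{|H|=j}(\E\theta_H)^2$.

View $H$ as a multigraph with $j$ edges on $u$ nodes. If a node has degree one, then $\E_g\theta_H=0$ for every $\Xi$, because the rows of $W_\ell$ sum to zero. Otherwise $u\le j$, and for each $u$ there are at most $n^uj^{2j}$ such $H$.

Expand the right side of (\ref{wick}) into at most $(2j)^{j/2}$ terms. Each equals $x^{j/2}$ times a product of entries of $\mathsf R$ over the $j$ edges of a multigraph $\Gamma$ on the same nodes, with loops allowed. The nodes that carry only loops in $\Gamma$ form an independent set in $H$, since an edge joining two of them would be paired with itself. Each has degree at least two in $H$, so there are at most $j/2$ of them. A spanning forest of $\Gamma$ thus has at least $(u-j/2)/2$ edges.

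On averaging over $g$, each forest edge contributes $4/K$, and every other factor is at most $4$. Hence $(\E\theta_H)^2\le(32jx)^jK^{j/2-u}$, and
\[
0\le\E Q_j\le j\big(32j^3nx/\sqrt K\big)^j .
\]
In both regimes $nx/\sqrt K$ is smaller than every fixed power of $1/\log K$. Therefore $\sum_{1\le j\le2j_0}\E Q_j\to0$.

Finally we restore the indicator of $\mathcal G$. In Regime I, the count above gives
\[
|\E(Q_j\mid\Xi,\Xi')|\le j(Cj^2\log K)^j\le\exp(C\log^5K).
\]
Irregular $\Xi$ or $\Xi'$ has probability $O(\ee^{-K})$, so this event contributes $o(1)$ in total over $j\le2j_0$. The rest of $\mathcal G^c$, which is all of it in Regime II, has probability at most $4K\ee^{-\sqrt h/3}+2K^{-\eta n/2}$ by (\ref{cells}). There we use $|Q_j|\le n^{2j}\le\exp(C\log^5n)$, and Assumption \ref{as3} makes the total contribution $o(1)$.

Thus $F(1)\le1+o(1)$, and Lemma \ref{le1} completes the proof. \qed

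\end{document}
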